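# How Many Copies of the State Space Does a Ratio-Based Sampler Need to Beat the Metropolis Algorithm?\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Diaconis-Holmes-Neal sampler speeds up the Metropolis algorithm by using two copies of the state space. This paper considers all samplers which use $k$ copies, move to nearest neighbors, see the target only through ratios of neighboring probabilities, and are exact for every target near a given probability $\pi_0$ with bounded neighboring ratios. On any graph of bounded degree, if the transition probabilities are almost everywhere differentiable and have boundedly many monotone pieces, then independent noise of any fixed small size in the target limits the gain over the Metropolis relaxation time to order $k^4$. On a path with $n$ points, with no regularity assumption, a suitable perturbation limits the gain to order $(\log n)^3(3k)^{4k}$. Conversely, on the path, order $(\log n)^5$ copies suffice to come within a factor of order $\log n$ of the best possible mixing time for all targets near $\pi_0$. Thus for targets on a path within a constant factor of uniform, such samplers can improve the exponent in $n^2$ with order $\log\log n$ bits of memory, and cannot with fewer.

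\*AMS Subject Classifications. Primary 60J10; secondary 65C05, 68Q17. Keywords: Metropolis algorithm, lifted Markov chains, lower bounds.

## 1 Introduction

The Metropolis algorithm needs nothing about its target except ratios of probabilities at neighboring points. It moves diffusively, and for the uniform target on $\{1,\ldots,n\}$ it takes order $n^2$ steps. Diaconis, Holmes, and Neal [5] reduced this to order $n$ with a sampler which uses the same ratios and runs on two copies of the state space. Hildebrand [11] analyzed their sampler for V-shaped and W-shaped targets, and Hildebrand and Lange [12] treated unimodal ones. At the end of [11], Hildebrand asked about targets whose number of minima grows with $n$. He also asked about samplers with more copies, which might overcome diffusion in more than one dimension. In this paper, we shall ask what any sampler of this kind can achieve with a given number of copies.

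Chen, Lovász, and Pak [3] showed that adding copies, or lifting, gains at most about a square root and cannot overcome a bottleneck; see [8, 17] for continuous spaces. Their nearly optimal liftings are built from a flow problem on the whole chain. Speed-ups for local constructions have been proved under flatness or smoothness conditions, for example in [6, 9, 10]. The Diaconis-Holmes-Neal sampler itself loses its advantage on a square wave [14, 18]. These results leave open whether a better design, with perhaps ten copies, would keep the advantage on rough targets. The general lower bounds cannot decide this because they treat one target at a time. For a target on the path within a constant factor of uniform, they give only order $n$.

The samplers we consider are as follows. Let $X$ be the vertex set of a finite connected simple graph with at least two vertices and with degrees at most $\Delta$. We call the vertices sites and write $x\sim y$ for neighbors. A *target* is a positive probability $\pi$ on $X$. Let

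$$\xi_x(\pi)=\big(\log(\pi(y)/\pi(x))\big)_{y\sim x}.$$

A *sampler with $k$ copies* has states $X\times\{1,\ldots,k\}$. For each state $z=(x,s)$ and each state $w=(y,t)$ with $y=x$ or $y\sim x$, it specifies a Borel function $p_{zw}\ge0$, with $\sum_wp_{zw}=1$. Given the target $\pi$, it moves from $z$ to $w$ with probability

$$P_\pi(z,w)=p_{zw}(\xi_x(\pi)).$$

The sampler is *exact* for $\pi$ if $P_\pi$ has a unique stationary distribution $\mu$ and the first coordinate has law $\pi$ under $\mu$. We assume nothing about how $\mu$ divides its mass among the copies. With $\|\cdot\|$ denoting variation distance, the mixing time is

$$\tau(\pi)=\inf\{t:\max_z\|P_\pi^t(z,\cdot)-\mu\|\le1/4\}.$$

Fix a reference target $\pi_0$, and let $R$ be the largest value of $\pi_0(y)/\pi_0(x)$ with $x\sim y$. For a function $V$ on $X$, let $\pi_V$ be the target proportional to $\pi_0e^V$. For $0<\epsilon\le1$, let

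$$\mathcal N_\epsilon=\{\pi_V:\max|V|\le\epsilon\}.$$

The functions $p_{zw}$ may be tailored in any way to the graph, the site, $\pi_0$, and $\epsilon$.

We compare samplers with the Metropolis algorithm for $\pi_0$ which proposes each neighbor with probability $1/\Delta$. Its Dirichlet form and relaxation time are

$$\mathcal E(f)=\frac1\Delta\sum_{\{x,y\}:\,x\sim y}\min(\pi_0(x),\pi_0(y))\,(f(x)-f(y))^2,\qquad t_{\rm rel}=\max_{f\text{ nonconstant}}\frac{\mathrm{Var}_{\pi_0}(f)}{\mathcal E(f)}.$$

Replacing $\pi_0$ by a member of $\mathcal N_\epsilon$ changes $t_{\rm rel}$ by a factor of at most $e^{2\epsilon}$. So the perturbations below hardly affect the Metropolis algorithm.

Call a sampler *$B$-regular* if each $p_{zw}$ satisfies the following two conditions.

1. It is differentiable almost everywhere.
2. Each line parallel to a coordinate axis can be divided into at most $B$ intervals on which it is monotone.

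The Metropolis algorithm and the Diaconis-Holmes-Neal sampler are $1$-regular. So is the fiber algorithm of [5] on a $d$-dimensional box, which has $2^d$ copies.

**Theorem 1** *Suppose a $B$-regular sampler with $k$ copies is exact on $\mathcal N_\epsilon$. Let the values $V(x)$ be independent and uniform on $[-\epsilon,\epsilon]$, and let $\delta\in(0,1)$. Then with probability at least $1-\delta$,*

$$\tau(\pi_V)\ge\frac{c\,\delta\,\epsilon^2}{k^4B^2}\,t_{\rm rel},$$

*where $c>0$ depends only on $\Delta$ and $R$.*

For example, fix $d$, $k$, $B$, and $\epsilon$. On $\{1,\ldots,n\}^d$, every such sampler needs at least order $n^2$ steps for a typical noisy version of the uniform target.

In the next three theorems, $X$ is the path $\{1,\ldots,n\}$ with $n\ge2$ and $\Delta=2$, and $c$ and $C$ are positive absolute constants. The first of them drops the regularity assumption.

**Theorem 2** *There is a random function $V$ on the path with $\max|V|\le\epsilon$, whose law depends only on $n$ and $\epsilon$, with the following property. If a sampler with $k$ copies is exact on $\mathcal N_\epsilon$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

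$$\tau(\pi_V)\ge\frac{c\,\delta^2\epsilon^2}{R\,(\log n)^3\,(3k)^{4k}}\,t_{\rm rel}.$$

The dependence on $k$ here cannot be made polynomial, as the next theorem shows. Let

$$K=\max_{1\le j<n}\frac{\min\big(\pi_0([1,j]),\,\pi_0([j+1,n])\big)}{\min\big(\pi_0(j),\,\pi_0(j+1)\big)}.$$

A sampler which is exact for some $\pi\in\mathcal N_1$ has $\tau(\pi)\ge c(n+K)$, even if it is designed for that target alone and has any number of copies. (See Section 5.5.)

**Theorem 3** *For every target $\pi_0$ on the path, there is a sampler with at most $C(\log n)^5$ copies which is exact on $\mathcal N_1$ and satisfies*

$$\tau(\pi)\le C(n+K)\log n\qquad\text{for all }\pi\in\mathcal N_1.$$

*There is also a $2$-regular sampler with at most $Cn$ copies which is exact on $\mathcal N_1$ and satisfies $\tau(\pi)\le C(n+K)$ there.*

Suppose $\pi_0$ is uniform, so that $t_{\rm rel}$ has order $n^2$ and $K\le n/2$. With $o(\log n/\log\log n)$ copies, the worst mixing time over $\mathcal N_1$ is at least $n^{2-o(1)}$. With order $(\log n)^5$ copies, it can be order $n\log n$. The memory $\log_2k$ needed to improve the exponent $2$ therefore has order exactly $\log\log n$. For $B$-regular samplers with $B\ge2$ fixed, Theorems 1 and 3 show that it has order $\log n$.

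The last theorem concerns perturbations with few jumps.

**Theorem 4** *Suppose $\max\pi_0\le2\min\pi_0$, and let $D$ be a set of $m\ge1$ integers in $[n/4,3n/4]$. If a sampler with $k$ copies is exact on $\mathcal N_\epsilon$, then there is a function $V$ with $\max|V|\le\epsilon$ and $V(j+1)=V(j)$ for $j\notin D$ such that*

$$\tau(\pi_V)\ge\frac{c\,\epsilon^2\,nm}{(\log 2m)^3\,(3k)^{4k}}.$$

Hildebrand [11] suggested that order $n^{3/2}$ steps suffice for certain targets with about $\sqrt n$ minima. Consider the targets which are within a constant factor of uniform and have order $\sqrt n$ valleys. By Theorem 4, in the worst case over these targets, no fixed number of copies improves on $n^{3/2}$ by more than a factor of order $(\log n)^3$.

The restriction to ratios is essential. A chain on the path which is told $V(x)$ itself can mix in order $n+K$ steps with boundedly many copies; see Section 5.4. Samplers with a real-valued momentum are also outside the scope of the lower bounds.

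Some of our tools have precedents. Lemma 2 is a form of the fluctuation-response inequality of statistical physics [4]. Johndrow, Pillai, and Smith [13] used perturbations of the target to obtain lower bounds for subsampling algorithms. A sampler on the path resembles a two-way probabilistic automaton, and Dwork and Stockmeyer [7] used the Markov chain tree theorem in lower bounds for those automata. Computing modulo small primes is a standard way to save space. Unbiased random weights are familiar from pseudo-marginal algorithms [2].

## 2 Lemma Used in the Lower Bounds

Suppose $P$ is a transition matrix on a finite set with a unique stationary distribution $\mu$. Transient states are allowed. The range of $I-P$ consists of the functions with $\mu$-mean zero. So for each function $g$ there is a function $\hat g$, unique up to a constant, with

$$\hat g-P\hat g=\bar g:=g-\mu(g).$$

For a set $A$ of states, define

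$$v_A(g)=\sum_{z\in A}\mu(z)\sum_wP(z,w)\big(\hat g(w)-P\hat g(z)\big)^2.$$

Write $v(g)$ when $A$ is the whole space. This is the asymptotic variance of the ergodic averages of $g$. Our proofs bound $v(g)$ from below, so the slowness we find is not caused by periodicity or by a poor starting state.

**Lemma 1** *If $P$ has mixing time $\tau<\infty$, then $v(g)\le14\,\tau\,\mathrm{Var}_\mu(g)$.*

**Proof:** Let $d(t)=\max_z\|P^t(z,\cdot)-\mu\|$. Then $d(t)\le2^{-\lfloor t/\tau\rfloor}$; see [15, Section 4.5]. By the Cauchy-Schwarz inequality,

$$(P^t\bar g(z))^2\le2d(t)\sum_w\big(P^t(z,w)+\mu(w)\big)\bar g(w)^2.$$

Hence $\|P^t\bar g\|_2\le2\sqrt{d(t)}\,\|\bar g\|_2$ in $L^2(\mu)$. Taking $\hat g=\sum_{t\ge0}P^t\bar g$, we get

$$v(g)=\|\hat g\|_2^2-\|P\hat g\|_2^2=2\langle\hat g,\bar g\rangle-\|\bar g\|_2^2\le\frac{4\tau}{1-2^{-1/2}}\|\bar g\|_2^2.\qquad\diamondsuit$$

We shall regard functions on $X$ as functions of the state. We shall also use without comment that each $\pi\in\mathcal N_1$ satisfies $e^{-2}\pi_0\le\pi\le e^2\pi_0$. In particular, variances under $\pi$ and $\pi_0$ differ by a factor of at most $e^2$.

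## 3 Proof of Theorem 1

### 3.1 Overview

Multiplying the target by $e^{u\phi}$, where $\phi$ varies slowly, moves a good deal of mass while changing each ratio very little. An exact sampler must follow this change. So either it mixes slowly or its transition probabilities are very sensitive to the ratios. A regular sampler can be very sensitive only at rare values of the ratios; for the Diaconis-Holmes-Neal sampler these are the values near $1$. After noise is added, the sensitive sites form small clusters, and we shall choose $\phi$ to be constant on each cluster.

### 3.2 Lemmas Used to Prove Theorem 1

**Lemma 2** *For $u$ near $0$, let $P_u$ be a transition matrix with a unique stationary distribution $\mu_u$. Suppose $P_u$ has derivative $\dot P$ at $u=0$, and write $P=P_0$ and $\mu=\mu_0$. Then*

$$\Big(\frac{d}{du}\mu_u(g)\Big|_{u=0}\Big)^2\le v(g)\sum_z\mu(z)\sum_{w:\,P(z,w)>0}\frac{\dot P(z,w)^2}{P(z,w)}.$$

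**Proof:** Observe that $\mu_u(g)-\mu(g)=\mu_u(\hat g-P\hat g)=\mu_u((P_u-P)\hat g)$. Every limit point of $\mu_u$ as $u\to0$ is stationary for $P$, so $\mu_u\to\mu$. Since the rows of $\dot P$ sum to zero, the derivative equals

$$\sum_{z,w}\mu(z)\dot P(z,w)\big(\hat g(w)-P\hat g(z)\big).$$

If $P(z,w)=0$, then $\dot P(z,w)=0$ because $P_u\ge0$ for both signs of $u$. Now use the Cauchy-Schwarz inequality. $\diamondsuit$

For the rest of this section, assume the hypotheses of Theorem 1. The vector $\xi_x(\pi_V)$ has a density, so almost surely each $p_{zw}$ with $z=(x,s)$ is differentiable there. Define the sensitivity of $x$ by

$$S_x=\sum_{z=(x,s)}\ \sum_w\ \sum_{y\sim x}\frac{|\partial_yp_{zw}|}{2\sqrt{p_{zw}}}.$$

Here $\partial_y$ is the derivative in the coordinate belonging to $y$, the terms are evaluated at $\xi_x(\pi_V)$, and terms with $p_{zw}=0$ are omitted.

**Lemma 3** *For each site $x$, we have $E(S_x)\le\Delta^2k^2B/\epsilon$.*

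**Proof:** Fix $z$, $w$, and $y$, and condition on all values of $V$ except $V(y)$. Only coordinate $y$ of $\xi_x(\pi_V)$ remains random, and it is uniform on an interval of length $2\epsilon$. On this interval, $\sqrt{p_{zw}}$ takes values in $[0,1]$ and has at most $B$ monotone pieces. So the integral of the absolute value of its derivative is at most $B$. Each term of $S_x$ thus has mean at most $B/(2\epsilon)$. There are at most $k^2(\Delta+1)\Delta\le2k^2\Delta^2$ terms. $\diamondsuit$

Given $\beta\in(0,1/2)$, let $\Lambda=\Delta^2k^2B/(\epsilon\beta)$. Call $x$ *sensitive* if $S_x>\Lambda$; by Lemma 3, this has probability at most $\beta$. Mark each edge which has a sensitive endpoint. A *cluster* is a connected component of the graph formed by $X$ and the marked edges. Let $x^*$ be the first site in the cluster of $x$, in some fixed ordering of $X$.

**Lemma 4** *There is a value $\beta$, depending only on $\Delta$ and $R$, such that for every function $f$ on $X$,*

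$$E\sum_x\pi_0(x)\big(f(x^*)-f(x)\big)^2\le\mathcal E(f).$$

**Proof:** Whether an edge is marked depends only on the values of $V$ within distance $1$ of its endpoints. This set of sites meets the corresponding sets of fewer than $\kappa$ other edges, where $\kappa$ depends only on $\Delta$. So among any $\ell$ distinct edges, at least $\ell/\kappa$ are marked independently. All $\ell$ are marked with probability at most $(2\beta)^{\ell/\kappa}$.

If $x^*\ne x$, then a self-avoiding path $\gamma$ of marked edges leads from $x$ to $x^*$. If its length is $\ell$, then

$$\pi_0(x)\big(f(x^*)-f(x)\big)^2\le\ell R^\ell\sum_{\{y,y'\}\in\gamma}\min(\pi_0(y),\pi_0(y'))\big(f(y)-f(y')\big)^2.$$

A given edge lies on at most $2\ell\Delta^{\ell-1}$ directed paths of length $\ell$. Summing over all self-avoiding paths, we find that the expectation in the lemma is at most

$$\mathcal E(f)\sum_{\ell\ge1}2\ell^2\big(\Delta R(2\beta)^{1/\kappa}\big)^\ell.$$

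Choose $\beta$ so that $\Delta R(2\beta)^{1/\kappa}=1/8$. The sum is then less than $1$. $\diamondsuit$

### 3.3 Completion of the Proof

Since $\tau\ge1$, we may assume $t_{\rm rel}\ge4/\delta$. Choose $f$ with $\mathrm{Var}_{\pi_0}(f)=1$ and $\mathcal E(f)=1/t_{\rm rel}$. Take $\beta$ from Lemma 4, and let $\phi(x)=f(x^*)$. By Markov's inequality, with probability at least $1-\delta$,

$$\pi_0\big((\phi-f)^2\big)\le\frac1{\delta\,t_{\rm rel}}\le\frac14.$$

Every function $h$ satisfies $\mathcal E(h)\le2\pi_0(h^2)$. So on this event,

$$\mathrm{Var}_{\pi_0}(\phi)\ge\frac14\qquad\text{and}\qquad\mathcal E(\phi)\le2\mathcal E(f)+2\mathcal E(\phi-f)\le\frac6{\delta\,t_{\rm rel}}.\tag{1}$$

Fix $V$ in this event; this also fixes $\phi$. Discarding a null set, we may assume that $\max|V|<\epsilon$ and that all the derivatives above exist. Write $\pi=\pi_V$, and let $P_u$ be the transition matrix for the target $\pi_{V+u\phi}$. This target lies in $\mathcal N_\epsilon$ for $u$ near $0$. Exactness gives $\mu_u(\phi)=\pi_{V+u\phi}(\phi)$, whose derivative at $0$ is $\mathrm{Var}_\pi(\phi)$.

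For $z=(x,s)$, we have

$$\dot P(z,w)=\sum_{y\sim x}\partial_yp_{zw}\cdot\big(\phi(y)-\phi(x)\big).$$

If $x$ is sensitive, then its neighbors are in its cluster and $\dot P(z,\cdot)=0$. Otherwise

$$\sum_{w:\,P(z,w)>0}\frac{\dot P(z,w)^2}{P(z,w)}\le4S_x^2\max_{y\sim x}\big(\phi(y)-\phi(x)\big)^2\le4\Lambda^2\sum_{y\sim x}\big(\phi(y)-\phi(x)\big)^2.$$

The states at $x$ have total mass $\pi(x)$. So the double sum in Lemma 2 is at most $8e^2\Lambda^2R\Delta\,\mathcal E(\phi)$. Lemmas 1 and 2 now give

$$\mathrm{Var}_\pi(\phi)^2\le14\,\tau(\pi)\,\mathrm{Var}_\pi(\phi)\cdot8e^2\Lambda^2R\Delta\,\mathcal E(\phi).$$

By (1), $\tau(\pi)$ is at least an absolute constant times $\delta\,t_{\rm rel}/(\Lambda^2R\Delta)$. Substituting the value of $\Lambda$ proves Theorem 1. $\diamondsuit$

## 4 Proof of Theorems 2 and 4

### 4.1 Overview

Now the transition probabilities may have no derivatives, so we replace Lemma 2 by a counting argument. Suppose we change the ratio across one edge of the path. Only $2k$ rows of the transition matrix change, and the mean of $g$ moves through an interval. Lemma 5 shows that if these rows contribute little to $v(g)$, then the mean is close to one obtained by making those rows deterministic. There are only finitely many ways to make them deterministic. So for most values of the ratio, the rows contribute a definite amount. Lemma 6 provides a bounded random perturbation for which this argument applies to most edges at once.

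### 4.2 Lemmas Used to Prove These Theorems

We need the Markov chain tree theorem [1]. For a transition matrix $P$ on a finite set, the weight of a directed tree is the product of the entries $P(w,w')$ over its edges. Let $T(z)$ be the total weight of the spanning trees directed toward $z$. The theorem states that the row vector $T$ satisfies $TP=T$. It is usually stated for irreducible $P$ and extends to all $P$ by continuity. Note that $T\ne0$ precisely when some state can be reached from every state, that is, when the stationary distribution is unique.

Given a set $A$ of states and a map $\sigma$ from $A$ to the state space, let $P_\sigma$ be the matrix which sends each $z\in A$ to $\sigma(z)$ with probability $1$ and agrees with $P$ in the other rows.

**Lemma 5** *Suppose $P$ has a unique stationary distribution $\mu$. For every $A$ and $g$, there is a map $\sigma$, with $P(z,\sigma(z))>0$ for all $z\in A$, such that $P_\sigma$ has a unique stationary distribution $\mu_\sigma$ and*

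$$\big(\mu_\sigma(g)-\mu(g)\big)^2\le\mu(A)\,v_A(g).$$

**Proof:** Choose the values $\sigma(z)$ independently, with laws $P(z,\cdot)$. Let $T$ and $T_\sigma$ be the tree weights for $P$ and $P_\sigma$, and let $Z$ and $Z_\sigma$ be their sums. A tree directed toward $z$ uses no entry of row $z$ and exactly one entry of each other row. Hence $T_\sigma(z)$ is independent of $\sigma(z)$, and $E(T_\sigma(z))=T(z)=Z\mu(z)$. In particular, $E(Z_\sigma)=Z>0$.

Since $T_\sigma P_\sigma=T_\sigma$, we have

$$\sum_zT_\sigma(z)\bar g(z)=\sum_zT_\sigma(z)\big(P_\sigma\hat g(z)-P\hat g(z)\big)=\sum_{z\in A}T_\sigma(z)\big(\hat g(\sigma(z))-P\hat g(z)\big).$$

If $Z_\sigma>0$, the left side is $Z_\sigma(\mu_\sigma(g)-\mu(g))$. Take absolute values and expectations. By the independence just noted and the Cauchy-Schwarz inequality,

$$E\big(Z_\sigma|\mu_\sigma(g)-\mu(g)|;\ Z_\sigma>0\big)\le Z\sum_{z\in A}\mu(z)\sum_wP(z,w)\,|\hat g(w)-P\hat g(z)|\le E(Z_\sigma)\sqrt{\mu(A)v_A(g)}.$$

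So some $\sigma$ which has positive probability and has $Z_\sigma>0$ satisfies the conclusion. $\diamondsuit$

**Lemma 6** *Let $m\ge1$ and $L=\lfloor\log_2m\rfloor+1$. There is a random vector $(\eta_1,\ldots,\eta_m)$ with the following two properties.*

*A. Given the other coordinates, each $\eta_i$ has a density bounded by $L^{3/2}/\epsilon$.*

*B. With probability at least $1/2$, we have $|\eta_1+\cdots+\eta_b|\le\epsilon$ for all $b\le m$.*

**Proof:** Consider the dyadic intervals $I=\{a2^i+1,\ldots,(a+1)2^i\}$, with integers $a,i\ge0$, which lie in $\{1,\ldots,m\}$. They include the singletons. Each index belongs to at most $L$ of them, and each set $\{1,\ldots,b\}$ is a disjoint union of at most $L$ of them. Let $\lambda=6L^2/\epsilon^2$, and let $\eta$ be Gaussian with density proportional to $e^{-H(y)/2}$, where

$$H(y)=\lambda\sum_I\Big(\sum_{i\in I}y_i\Big)^2.$$

The conditional law of $\eta_i$ is Gaussian with variance at least $1/(\lambda L)$. Its density is therefore at most $(\lambda L/6)^{1/2}=L^{3/2}/\epsilon$.

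The variance of $\eta_1+\cdots+\eta_b$ is the maximum of $(y_1+\cdots+y_b)^2/H(y)$ over $y\ne0$. By the Cauchy-Schwarz inequality, this is at most $L/\lambda$. So the event in B fails with probability at most $2m\exp(-\epsilon^2\lambda/(2L))\le2^{L+1}e^{-3L}<1/2$. $\diamondsuit$

### 4.3 A Lower Bound for Nondecreasing Functions

Let $D=\{j_1<\cdots<j_m\}$ be a subset of $\{1,\ldots,n-1\}$. With $\eta$ as in Lemma 6, let $V(x)=\sum_{i:\,j_i<x}\eta_i$. Let $\Omega$ be the event $\max|V|\le\epsilon$, which has probability at least $1/2$. For a nondecreasing function $g$ on the path, define

$$C_j=\mathrm{Cov}_{\pi_0}\big(g,1_{[j+1,n]}\big)=\sum_{x\le j<y}\pi_0(x)\pi_0(y)\big(g(y)-g(x)\big),\qquad w_j=\frac{C_j^2}{\pi_0(j)+\pi_0(j+1)}.\tag{2}$$

**Proposition 1** *Suppose a sampler with $k$ copies is exact on $\mathcal N_\epsilon$. Conditioned on $\Omega$, with probability at least $1-\delta$ the chain for the target $\pi_V$ satisfies*

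$$v(g)\ge\frac{c\,\delta^2\epsilon^2}{L^3(3k)^{4k}}\sum_{j\in D}w_j,$$

*where $c>0$ is an absolute constant.*

**Proof:** Let $N=(3k)^{2k}$ and $\rho=\delta\epsilon/(8NL^{3/2})$. Let $A_j$ be the set of the $2k$ states at sites $j$ and $j+1$. On $\Omega$, call $j\in D$ *deficient* if $v_{A_j}(g)<e^{-10}\rho^2w_j$. This is impossible if $C_j=0$.

Fix $j=j_i$ with $C_j>0$, and condition on all coordinates of $\eta$ except $u=\eta_i$. The values of $u$ for which $\Omega$ holds form an interval $J$, possibly empty. Let $F(u)=\pi_V(g)$. Then $F'(u)$ is the covariance in (2) with $\pi_V$ in place of $\pi_0$. All terms of that sum are nonnegative, so

$$F'(u)\ge e^{-4}C_j\qquad\text{for }u\in J.\tag{3}$$

The only neighboring ratios which depend on $u$ are those between $j$ and $j+1$. So the rows of the transition matrix outside $A_j$ do not depend on $u$, and neither do the matrices $P_\sigma$ formed with $A=A_j$. There are at most $N$ maps $\sigma$ which send each state of $A_j$ to a state at the same site or a neighboring site. Let $\Gamma$ be the set of values $\mu_\sigma(g)$ for those maps which give a unique stationary distribution. Then $\Gamma$ does not depend on $u$, and $|\Gamma|\le N$.

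For $u\in J$, exactness and Lemma 5 give

$$\mathrm{dist}(F(u),\Gamma)^2\le e^2\big(\pi_0(j)+\pi_0(j+1)\big)\,v_{A_j}(g).$$

If $j$ is deficient, it follows that $\mathrm{dist}(F(u),\Gamma)<e^{-4}C_j\rho$. By (3), the values $u\in J$ with this property have Lebesgue measure at most $2N\rho$. By property A of Lemma 6, they have conditional probability at most $\delta/4$. Integrate over the other coordinates and divide by the probability of $\Omega$. We conclude that, given $\Omega$, each $j$ is deficient with probability at most $\delta/2$.

By Markov's inequality, with conditional probability at least $1-\delta$, the deficient indices carry at most half of $\sum_{j\in D}w_j$. Each state lies in at most two of the sets $A_j$. So on this event,

$$v(g)\ge\frac12\sum_{j\in D}v_{A_j}(g)\ge\frac14e^{-10}\rho^2\sum_{j\in D}w_j.\qquad\diamondsuit$$

### 4.4 Proof of Theorem 2

Take $D=\{1,\ldots,n-1\}$, and let $V$ be the function above conditioned on $\Omega$. Note that $L\le3\log n$.

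Replacing the increments of a function by their absolute values preserves $\mathcal E$ and does not decrease the variance. So some nondecreasing $g$ attains the maximum defining $t_{\rm rel}$. Let $c_j=\frac12\min(\pi_0(j),\pi_0(j+1))$. Then

$$\mathrm{Var}_{\pi_0}(g)=\sum_j\big(g(j+1)-g(j)\big)C_j\le\mathcal E(g)^{1/2}\Big(\sum_j\frac{C_j^2}{c_j}\Big)^{1/2}.$$

Since $\pi_0(j)+\pi_0(j+1)\le4Rc_j$, we get $\sum_jw_j\ge t_{\rm rel}\mathrm{Var}_{\pi_0}(g)/(4R)$. Lemma 1 gives $v(g)\le14e^2\tau(\pi_V)\mathrm{Var}_{\pi_0}(g)$. The theorem follows from Proposition 1. $\diamondsuit$

### 4.5 Proof of Theorem 4

Here $1/(2n)\le\pi_0\le2/n$. Take $g(x)=x$. For $j\in D$, formula (2) gives

$$C_j\ge\frac1{4n^2}\cdot j(n-j)\cdot\frac n2\ge\frac{3n}{128}.$$

Thus $w_j$ is at least a positive constant times $n^3$. The variance of $g$ is at most $n^2$ under any target. Apply Proposition 1 with $\delta=1/2$, and then apply Lemma 1. $\diamondsuit$

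## 5 Proof of Theorem 3

### 5.1 Overview

Let $a$ be a site with $\pi_0([1,a-1])\le1/2$ and $\pi_0([a+1,n])\le1/2$. The sampler will repeat a cycle which starts from a base state $o$ at $a$. It travels to a site $Y$ with law $\pi_0$, rests there, and returns. On the way out it forms an unbiased estimate of $e^{V(Y)-V(a)}$. The length of the rest is set by this estimate, with a correction for the time spent traveling.

The sampler can compute the increment of $V$ across an adjacent edge from $\pi_0$ and the ratio it sees. The difficulty is to add up to $n$ real increments with little memory. Rounding after each addition would let the errors accumulate. We shall instead cross the same stretch several times and add exactly, modulo a different small prime each time.

### 5.2 The Outward Trip

**Lemma 7** *With at most $C(\log n)^5$ copies, a sampler can make a trip from $o$ with the following two properties.*

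*A. The trip ends at a site $Y$ with law $\pi_0$. The sequence of sites visited is a function of $Y$ which does not depend on the target. It stays between $a$ and $Y$ and contains no site more than $C\log n$ times.*

*B. The final state determines a number $W\in[e^{-4},e^5]$. If the target is $\pi_V$ with $\max|V|\le1$, then $E(W\mid Y=y)=e^{V(y)-V(a)}$.*

**Proof:** Let $\ell=\lceil\log_2n\rceil$. Let $q_1,\ldots,q_m$ be the first $m$ primes, where $m$ is least such that their product $Q$ is at least $16n$. Then $m\le\ell+4$, and $q_m\le C\log n$ by Chebyshev's estimate. Write each real $t$ as $8b/Q+r(t)$, with $b$ an integer and $0\le r(t)<8/Q$. By the Chinese remainder theorem, there are integers $b_j(t)\in\{0,\ldots,q_j-1\}$ with

$$t\equiv8\sum_{j=1}^m\frac{b_j(t)}{q_j}+r(t)\pmod 8.\tag{4}$$

For an edge $e$, let $t_e$ be the increment of $V$ across $e$ in the direction away from $a$.

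*The route.* The sampler first draws whether $Y\ge a$. It then draws the binary digits of $|Y-a|$, from digit $\ell-1$ down to digit $0$. Each is drawn from its conditional law given the earlier choices.

If digit $i$ is $0$, the sampler stays where it is. If digit $i$ is $1$, it crosses the block formed by the next $2^i$ edges $m$ times forward, with $m-1$ backward crossings in between. It thus finishes at the far end of the block.

The digits need not be stored. When the next digit is to be drawn, the position determines the earlier ones. Also, the ends of the current block are its only sites whose distance from $a$ is divisible by $2^i$. Each site lies in at most two blocks, so property A holds.

*The register.* Let $h=1/(2\ell m)$. The sampler keeps a register with values in $h\mathbf Z/8\mathbf Z$, initially $0$. To *add* a real number $t$, it increases the register by $h\lfloor t/h\rfloor$ or by $h\lfloor t/h\rfloor+h$. The two probabilities are chosen so that the exponential of the increase has mean $e^t$.

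During the $j$-th forward crossing of a block, a counter computes the sum of $b_j(t_e)$ over the block, modulo $q_j$. At the end of that crossing, $8/q_j$ times the counter is added to the register, and the counter is reset.

*The remainders.* One more bit handles the terms $r(t_e)$. After $s$ edges have had their last forward crossing, this bit represents a number $U\in\{1,e^{8s/Q}\}$. Initially $U=1$. The last forward crossing of the next edge $e$ starts at distance $s$ from $a$, so the sampler then knows $s$. It replaces $U$ by $1$ or $e^{8(s+1)/Q}$, with probabilities chosen so that the new value has mean $U\exp(r(t_e))$. This is possible because that mean lies between the two values.

At the end of the trip, let $T\in[-4,4)$ represent the register, and let $W=Ue^T$. Since $1\le U\le e^{1/2}$, we have $W\in[e^{-4},e^5]$.

Now suppose $\max|V|\le1$, and condition on $Y=y$. Let $r\in[0,1/2]$ be the sum of $r(t_e)$ over the edges between $a$ and $y$. At most $\ell m$ numbers are added to the register, and before rounding they are not random. By (4), their sum is

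$$V(y)-V(a)-r+8\nu$$

for an integer $\nu$ which is also not random. Let $\tilde T$ be the sum in $\mathbf R$ of their rounded values. The rounding errors total at most $\ell mh=1/2$, so $|\tilde T-8\nu|\le3$. Hence $T=\tilde T-8\nu$ for every outcome of the roundings. The roundings are independent of each other and of $U$. Therefore

$$E(W\mid Y=y)=e^r\cdot e^{V(y)-V(a)-r},$$

which proves property B.

Apart from a bounded number of flags, the sampler stores the digit index, the crossing index, the counter, and the register. This takes at most $C\cdot\ell\cdot m\cdot q_m\cdot16\ell m$ copies, which is at most a constant times $(\log n)^5$. $\diamondsuit$

### 5.3 Exactness and the Rate of Convergence

After the trip, the sampler enters a resting state at $Y$ which retains the register and the bit, and hence $W$. When the rest ends, it enters a returning copy, walks directly to $a$, and moves to $o$. Any state which cannot be reached from $o$ for any target is sent in one step to the returning copy at its site. The total number of copies is still at most $C(\log n)^5$.

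Let $G(x)$ be the expected number of steps in one cycle which are spent at $x$ and are not part of the rest. By property A, $G$ does not depend on the target. Also, $G(x)$ is at most $C\log n$ times the probability that $x$ lies between $a$ and $Y$.

For $x>a$, that probability is $\pi_0([x,n])\le K\pi_0(x)$, and the case $x<a$ is similar. For $x=a$, note that

$$1=\pi_0(a)+\pi_0([1,a-1])+\pi_0([a+1,n])\le(1+2K)\pi_0(a).$$

So we can choose an integer $\Theta$ with $2\le\Theta\le C(n+K)\log n$ such that the following hold.

1. For all $x$, we have $G(x)/\pi_0(x)\le\Theta$.
2. From any state, the next visit to $o$ comes after at most one rest and at most $\Theta$ other steps.

Let the rest at $y$ have the geometric distribution on $\{1,2,\ldots\}$ with mean

$$M=2e^4\Theta W-\frac{G(y)}{\pi_0(y)}.$$

Observe that $\Theta\le M\le2e^9\Theta$. The sampler carries out the rest by leaving the resting state with probability $1/M$ at each step.

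Since $o$ can be reached from every state, the stationary distribution is unique. It is proportional to the expected numbers of visits in one cycle. If $\max|V|\le1$, then by property B the expected time at $x$ in one cycle is

$$G(x)+\pi_0(x)\Big(2e^4\Theta\,e^{V(x)-V(a)}-\frac{G(x)}{\pi_0(x)}\Big)=2e^4\Theta\,e^{-V(a)}\,\pi_0(x)e^{V(x)}.$$

Thus the sampler is exact on $\mathcal N_1$.

From any state, the expected time to reach $o$ is at most $(1+2e^9)\Theta$. So there is an absolute integer constant $b$ such that $o$ is reached by time $b\Theta$ with probability at least $1/2$. Suppose this happens, and condition on the arrival time and on the next outward trip. Let $u$ be an integer with $(b+1)\Theta<u\le(b+2)\Theta$. The following visit to $o$ occurs at time $u$ precisely when the rest takes one particular length in $[1,(b+2)\Theta]$. This has probability at least

$$\frac1{2e^9\Theta}\Big(1-\frac1\Theta\Big)^{(b+2)\Theta}\ge\frac{2c_0}\Theta,$$

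where $c_0>0$ is an absolute constant. With $t=(b+2)\Theta$, we conclude that for every state $z$,

$$P^t(z,\cdot)\ge\frac{c_0}\Theta\sum_{u=(b+1)\Theta+1}^{t}P^{t-u}(o,\cdot).$$

The right side is a measure of mass $c_0$ which does not depend on $z$. By Doeblin's bound [16, Theorem 16.2.4], the variation distance after $jt$ steps is at most $(1-c_0)^j$. Hence $\tau(\pi)\le C\Theta$, and the first part of the theorem is proved.

### 5.4 The Regular Sampler

For the second part, we use a simpler trip. The sampler chooses a direction and walks away from $a$ once, stopping at each site with the conditional probability which gives $Y$ the law $\pi_0$. Its register has spacing $h=1/n$ and so has $8n$ values. On crossing an edge $e$, it truncates $t_e$ to $[-2,2]$ and adds the result.

For targets in $\mathcal N_1$ the truncation has no effect, and the rounding errors total at most $1$. So $W=e^T$ satisfies property B. Each transition probability is a constant or a unimodal, piecewise smooth function of one increment, so the sampler is $2$-regular. Each site is visited a bounded number of times outside the rest. Section 5.3 therefore applies with $\Theta\le C(n+K)$, and Theorem 3 is proved. $\diamondsuit$

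A chain which is told $V(x)$ at $x$ could follow the same route and take $W=e^{V(Y)}$ with no register. This justifies the remark about ratios in the introduction.

### 5.5 Optimality

Suppose a sampler with any number of copies is exact for some $\pi\in\mathcal N_1$. One end of the path is at distance at least $(n-1)/2$ from a median of $\pi$. Starting there shows that $\tau(\pi)\ge(n-1)/2$.

The stationary flows across the edge $\{j,j+1\}$ in the two directions are equal, so each is at most $\min(\pi(j),\pi(j+1))$. The bottleneck bound [15, Theorem 7.4] states that if a set has stationary mass $\alpha\le1/2$ and stationary outflow $\varphi$, then $\tau\ge\alpha/(4\varphi)$. Applying it to the lighter side of each edge gives $\tau(\pi)\ge e^{-2}K/4$. Hence $\tau(\pi)\ge c(n+K)$.

## 6 Questions for Further Study

For targets near uniform on the path, the number of copies needed to improve the exponent $2$ lies between orders $\log n/\log\log n$ and $(\log n)^5$. We do not know the correct power of $\log n$. We also do not know whether the factor $(\log n)^3$ in Theorem 2 can be removed, or what the best power of $k$ in Theorem 1 is.

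The samplers in Theorem 3 depend on $\pi_0$ and are shown to be exact only near it. Is there a sampler with polylogarithmically many copies which is exact for every target on the path and nearly optimal for each one?

The proof of Theorem 2 changes one ratio while keeping all the others fixed. This cannot be done on a grid of dimension two or more. It would be interesting to know whether a fixed number of copies can overcome diffusion there, for all targets near uniform, when no regularity is required.
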